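\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{GSP Beyond Value Maximizers ---\\ Truthful Auctions for Super-Quasilinear Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized second price (GSP) auction is truthful for value maximizers. Wilkens, Cavallo and Niazadeh showed that it stays truthful for {\em super-quasilinear} bidders, whose preferences lie between profit and value maximization, provided their return-on-investment targets are high enough. We ask how much welfare it costs to be truthful without that proviso. Preferences and targets are private, welfare is measured by willingness to pay, and truthfulness is required almost everywhere, as it is for GSP.

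For slot auctions we find the exact answer. Among truthful auctions that agree with GSP when all bidders are value maximizers, the best worst-case welfare ratio is an algebraic number $\rho=1.25913\ldots$. The previous bounds, for two classes of bidders only, were $5/4$ and $2$. In general single-parameter domains with finitely many configurations and free disposal of clicks, agreeing with GSP exactly can force an unbounded loss on every measurable truthful auction. Nevertheless, GSP with random bidder weights and an option to buy less is truthful in every such domain, and its expected welfare is within a factor $48/7$ of optimal.
\end{abstract}

\section{Introduction}

Which ad auction is truthful depends on who is bidding. Profit maximizers call for the Vickrey-Clarke-Groves (VCG) auction. Value maximizers, who want as many clicks as they can get below a maximum price per click, call for GSP~\cite{aggarwal09,wcn17}. Wilkens, Cavallo and Niazadeh~\cite{wcn17} used the second fact to explain GSP's success, and carried it from slots to all single-parameter domains.

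A platform does not know which kind of bidder it faces, and an advertiser may be neither. The robustness theorem of~\cite{wcn17} gives a partial answer. A super-quasilinear bidder who requires a return on investment (ROI) of $\gamma$ has no reason to lie to GSP, as long as each allocation she might receive is at most $\gamma/(\gamma+1)$ times the next larger one. The condition fails when two slots are similar or when $\gamma$ is small, and GSP can then be manipulated.

Lv et al.~\cite{lv23} responded by changing the auction. They allow two classes of bidders, profit maximizers and value maximizers, and give a truthful slot auction that is VCG if everyone is in the first class and GSP if everyone is in the second. They prove that it loses at most a factor $2$ in welfare, and that every auction with these properties loses at least $5/4$.

We close this gap, and we do so for the whole range of preferences between the two classes. We then leave the slot model and obtain a constant-factor guarantee in general single-parameter domains with free disposal.

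\subsection{Advertisers Between Profit and Value}

Each of our bidders has a {\em cap}, the most she will pay for a click. Below the cap she may trade clicks against money in any continuous way, provided she is at least as eager for clicks as a profit maximizer whose value equals her cap. Both the cap and the tradeoff are private. Welfare is the sum of cap times clicks, which is the quantity GSP maximizes. An auction {\em extends GSP} if it agrees with GSP whenever all bidders are value maximizers. All auctions are individually rational and make no payments to bidders.

\paragraph{Slot Auctions}
There is a deterministic truthful extension of GSP whose welfare is always within a factor $\rho=1.25913\ldots$ of optimal, for any number of slots and bidders. It is VCG when all bidders maximize profit. No truthful extension of GSP has a better worst case, even with three slots and the two classes of~\cite{lv23} (Theorem~\ref{thm:slots}). The guaranteed share of optimal welfare thus rises from $50\%$ to about $79.4\%$. The same analysis shows that $\rho$ is the exact ratio of the auction of Lv et al.

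\paragraph{General Domains}
Now let the page have an arbitrary finite set of configurations, and let the platform withhold clicks if it wishes. With four bidders, every truthful extension of GSP (measurable in the caps) can be forced to lose an arbitrarily large factor (Theorem~\ref{thm:impossible}). Perturbing GSP removes the obstacle. We multiply the bids by independent random weights, run GSP, and let each bidder step down to a smaller allocation at its GSP price. This is truthful for every draw of the weights, and it loses a factor of at most $48/7$ in expectation (Theorem~\ref{thm:general}).

\subsection{Related Work}

The closest papers are~\cite{wcn17}, from which we take super-quasilinearity and almost-everywhere truthfulness, and~\cite{lv23}, which posed the welfare question. Our lower bound for slots builds on the idea in~\cite{lv23} of placing one profit maximizer among value maximizers. Xu et al.~\cite{xu24} interpolate between the two classes with ``allowance'' utilities and give a constant approximation for slots when allowances are private. Those utilities belong to our class. Other work on mixed or ROI-constrained bidders characterizes truthfulness or maximizes revenue for a single item~\cite{bei25,lv23roi,zhuang26}. Our objective is the liquid welfare of Dobzinski and Paes Leme~\cite{dpl14}. We know of no earlier constant approximation for privately mixed bidders in general single-parameter domains.

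The incentive properties of our slot auction come from matching theory, and we claim no novelty for them. The auction is the adjustment process of Crawford and Knoer~\cite{ck81}, and its truthfulness follows from Hatfield and Milgrom~\cite{hm05}. Demange and Gale~\cite{dg85} treat continuous non-quasilinear preferences, and~\cite{aggarwal09,dhw11} bring stable matchings to ad auctions. Our contribution here is the welfare analysis.

The number $1.259$ has appeared before, as the price of anarchy of GSP over pure Nash equilibria with three profit maximizers who do not overbid. For more bidders, Caragiannis et al.~\cite{caragiannis15} prove an upper bound of $1.282$. Both results in~\cite{caragiannis15} use the pairwise ``weak feasibility'' inequalities of Paes Leme and Tardos~\cite{plt10}. Our outcomes satisfy those inequalities too, so that analysis could be applied here. It cannot reach $\rho$ beyond three slots (Remark~\ref{rem:pairwise}), and we use a different argument. We make no claim about the price of anarchy of GSP.

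Finally, randomly perturbed bids have been used to stabilize bidding dynamics~\cite{borgs07}, and randomized auctions to improve equilibrium welfare under autobidding~\cite{mehta22}. We use random weights to keep a bidder's surplus from being too small at the allocation intended for her.

\section{Model and Preliminaries}

There are $n$ bidders. A {\em deal} $(x,p)$ consists of an expected number of clicks $x\ge0$ and a price per click $p\ge0$, with $p=0$ if $x=0$.

\begin{definition}
A {\em super-quasilinear type} consists of a cap $w\ge0$ and a complete, transitive preference $\succeq$ over deals. Call a deal {\em affordable} if $p\le w$. We require the following.
\begin{enumerate}
\item[(T1)] Every affordable deal is strictly preferred to every unaffordable one.
\item[(T2)] For affordable deals, $x\ge x'$ and $(w-p)x\ge(w-p')x'$ imply $(x,p)\succeq(x',p')$.
\item[(T3)] For fixed $x,x'$, the affordable price pairs $(p,p')$ with $(x,p)\succeq(x',p')$ form a closed set.
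\end{enumerate}
\end{definition}

Condition (T2) is that of~\cite{wcn17}, read as an implication. We add the continuity condition (T3) in order to take limits in prices. The following types all qualify. In each case we describe how affordable deals are ranked.
\begin{itemize}
\item A {\em profit maximizer} ranks deals by $(w-p)x$.
\item A {\em value maximizer} prefers more clicks and, at equal clicks, a lower price.
\item A bidder with value $v$ and ROI target $\gamma\ge0$ has cap $w=v/(1+\gamma)$, and may rank deals by $(v-p)x$. Since $(v-p)x=(w-p)x+(v-w)x$, condition (T2) holds. By the same identity it holds for any preference that is super-quasilinear with respect to $v$.
\item A bidder with allowance $A\ge 0$ ranks deals by $wx-\max\{0,px-A\}$.
\end{itemize}

\paragraph{Auctions and Welfare}
An auction maps reported types to a feasible click vector $(x_i)$ and prices $0\le p_i\le w_i$. Its welfare is $W=\sum_iw_ix_i$, and $\OPT$ is the largest feasible welfare. It has {\em ratio} $r$ if $W\ge\OPT/r$ at every profile.

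\begin{definition}
An auction is {\em DSIC} if no type ever strictly gains by misreporting. It is {\em truthful} if, for every bidder and all reports of the others, the caps of the types that can strictly gain by misreporting form a set of measure zero.
\end{definition}

The second notion is the almost-everywhere truthfulness of~\cite{wcn17}, which GSP itself needs because of ties. In all the auctions we construct, the exceptional set of caps is finite.

\paragraph{Slots, General Domains, and GSP}
A {\em slot domain} has $m$ slots with click rates $\alpha_1>\dots>\alpha_m>0$. Each bidder gets at most one slot and each slot at most one bidder. Public ad qualities $\beta_i>0$ are covered by multiplying bidder $i$'s cap and prices by $\beta_i$ and dividing her clicks by $\beta_i$. The common scale of the click rates does not matter.

A {\em general domain} has a finite set of configurations $o$, each with a click vector $x(o)\ge0$. We assume {\em free disposal}: a nonnegative vector is feasible if it is coordinatewise at most some $x(o)$. For instance, the platform may blank an ad on some fraction of page views.

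In either domain, GSP chooses an allocation that maximizes welfare and charges each bidder the infimum of the bids at which she would get at least as many clicks. For slots, it sorts by cap and charges the next cap down.

\begin{definition}
An auction {\em extends GSP} if it returns a GSP outcome, with ties broken in any way, whenever every report is a value maximizer.
\end{definition}

Both of our lower bounds start from the fact that an extension cannot undercut GSP's prices.

\begin{lemma}\label{lem:menu}
In a truthful extension of GSP, fix value-maximizing reports for all bidders but $i$. Let $y(z)$ be the clicks that $i$ gets as a value maximizer with cap $z$, and let $\tau(x)=\inf\{z:y(z)\ge x\}$. Then every deal $(x,p)$ that $i$ can obtain, by any report, has $p\ge\tau(x)$.
\end{lemma}
\begin{proof}
Otherwise every value maximizer with cap in $(p,\tau(x))$ gets fewer than $x$ clicks and can afford $(x,p)$. All of them gain by misreporting.
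\end{proof}

\section{GSP Extends Truthfully}

Some welfare must be lost once profit maximizers are admitted.

\begin{example}
Two slots have click rates $2$ and $1$. A value maximizer has cap $3$ and a profit maximizer has cap $4$. At GSP prices the profit maximizer earns $2$ in the top slot and $4$ in the bottom slot. If she is not to gain by lying, she must be given the bottom slot. Welfare is then at most $10$, while $\OPT=11$.
\end{example}

The polynomial $t^4+t^3-2t^2-3t+2$ has derivative $(4t+3)(t^2-1)$, so it decreases from $2$ to $-1$ on $[0,1]$. Let $t_*=0.55079\ldots$ be its root there, and put
\[
\lambda=t_*^3+t_*^4,\qquad \rho=1+\lambda=1.25913\ldots\enspace.
\]

\begin{theorem}\label{thm:slots}
Let bidders have private super-quasilinear types.
\begin{enumerate}
\item[(a)] Every slot domain has a deterministic truthful extension of GSP with ratio $\rho$. It returns a VCG outcome when all bidders are profit maximizers.
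\item[(b)] There is a domain with three slots and three bidders in which no truthful extension of GSP has a ratio below $\rho$. This holds even if the only types are value maximizers and profit maximizers.
\end{enumerate}
\end{theorem}

The proof also settles the performance of the auction of Lv et al., called MPR.

\begin{corollary}\label{cor:mpr}
In the two-class model of~\cite{lv23} with distinct click rates, the worst-case ratio of MPR is exactly $\rho$, and no truthful extension of GSP does better.
\end{corollary}

We first prove a welfare bound for any assignment supported by suitable prices. We then build the auction, and finally give the matching instance.

\subsection{Prices Certify Welfare}

The constant comes from two elementary optimization problems.

\begin{lemma}\label{lem:constant}
The maximum of $R(a,b)=\dfrac{2-1/a-a/b}{a+b-1}$ over $1\le a\le b$ is $\lambda$. It exceeds $1/4$ and is attained at a point with $1<a<b$.
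\end{lemma}
\begin{proof}
We have $R\le2/b$ everywhere, and $R\le(1-1/b)/b\le1/4$ if $a=1$ or $a=b$. Since $R(6/5,2)=17/66>1/4$, the maximum $\mu$ is attained at an interior point. There the function $2-1/a-a/b-\mu(a+b-1)$ vanishes together with its gradient. With $s=1/a$ and $t=a/b$, this says
\[
s-t=\mu a,\qquad t=\mu b,\qquad 2-s-t=\mu a+\mu b-\mu\enspace.
\]
The second equation gives $\mu a=t^2$. Hence $s=t+t^2$ and $\mu=t^2s=t^3+t^4$. The third becomes $2-s-t=s-\mu$, that is, $t^4+t^3-2t^2-3t+2=0$. So $t=t_*$ and $\mu=\lambda$.
\end{proof}

\begin{lemma}\label{lem:chain}
For every $r\ge0$ and $1=z_0\le z_1\le\dots\le z_r$,
\[
\sum_{\ell=1}^r\Big(1-\frac{z_{\ell-1}}{z_\ell}\Big)\le\lambda\Big(1+\sum_{\ell=1}^r(z_\ell-1)\Big)\enspace.
\]
\end{lemma}
\begin{proof}
Let $F(z)=\sum_{\ell=1}^r\big[1-z_{\ell-1}/z_\ell-\lambda(z_\ell-1)\big]$. We must show $F\le\lambda$. For $r\le2$ this is Lemma~\ref{lem:constant}, after padding the sequence with initial ones.

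Suppose $r\ge3$ is the least length at which the claim fails. As $F\to-\infty$ when $z_r\to\infty$, it has a maximizer $z$, and $F(z)>\lambda$. If $z_\ell=z_{\ell-1}$ for some $\ell$, deleting $z_\ell$ removes a nonpositive term and leaves the others unchanged, contrary to the choice of $r$. So $z$ is an interior point. Put $s_\ell=z_{\ell-1}/z_\ell<1$ for $\ell\le r$ and $s_{r+1}=0$. The first-order conditions read
\[
s_\ell-s_{\ell+1}=\lambda z_\ell\qquad(1\le\ell\le r)\enspace.
\]
Summing them gives $\sum_{\ell\ge1}z_\ell=s_1/\lambda<4$. They also give $s_3=s_1-\lambda(z_1+z_2)<1/2$. Thus $z_3>2$ and $z_1+z_2+z_3>4$, a contradiction.
\end{proof}

The next lemma is the main step. Positions are numbered from the bottom. The bidder in position $k$ has cap $w_k$, receives $x_k$ clicks and pays $P_k$ in total. The hypotheses say that she can afford her position, and that no higher position would give her more profit.

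\begin{lemma}\label{lem:welfare}
Let $0\le x_1\le\dots\le x_N$ and $w_1,\dots,w_N\ge0$. Suppose that numbers $P_k$ satisfy
\begin{equation}\label{eq:support}
0\le P_k\le w_kx_k\quad\text{for all }k,\qquad\quad P_k\ge P_j+w_j(x_k-x_j)\quad\text{for all }j<k\enspace.
\end{equation}
Then $\sum_kw_kx_{\pi(k)}\le\rho\sum_kw_kx_k$ for every permutation $\pi$.
\end{lemma}
\begin{proof}
For $g\in\mathbb R^N_{\ge0}$ write $W(g)=\sum_kg_kx_k$ and $\OPT(g)=\max_\pi\sum_kg_kx_{\pi(k)}$. The function $\OPT-\rho W$ is subadditive and positively homogeneous. It therefore suffices to write $w$ as a nonnegative combination of vectors on which this function is at most zero.

\medskip
{\em Decomposing the caps.} Let $M_k=\max_{j\le k}w_j$ and $\Delta_k=M_k-M_{k-1}\ge0$, with $M_0=0$. We claim that
\begin{equation}\label{eq:accumulate}
P_k\ge\sum_{j\le k}\Delta_j(x_k-x_j)\enspace.
\end{equation}
For $k=1$ this is $P_1\ge0$. For $k>1$ choose $h<k$ with $w_h=M_{k-1}$. Then $w_h=\sum_{j\le h}\Delta_j$, and $\Delta_j=0$ for $h<j<k$. By~\eqref{eq:support} and induction,
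\[
P_k\ge\sum_{j\le h}\Delta_j(x_h-x_j)+\sum_{j\le h}\Delta_j(x_k-x_h)=\sum_{j\le k}\Delta_j(x_k-x_j)\enspace.
\]
Read $0/0$ as $1$. From~\eqref{eq:accumulate} and $P_k\le w_kx_k$ we get
\[
L_k:=\sum_{j\le k}\Delta_j\Big(1-\frac{x_j}{x_k}\Big)\ \le\ w_k\ \le\ \sum_{j\le k}\Delta_j=M_k\enspace.
\]
Choose $q_k\in[0,1]$ with $w_k=q_kM_k+(1-q_k)L_k$. Let $H$ be a random set that contains each $k$ with probability $q_k$, and define
\[
g^{j,H}_k=\begin{cases}0&k<j,\\ 1&k\ge j,\ k\in H,\\ 1-x_j/x_k&k\ge j,\ k\notin H.\end{cases}
\]
Then $w=\sum_j\Delta_j\,\E_H[g^{j,H}]$. It remains to prove $\OPT(g)\le\rho W(g)$ for each $g=g^{j,H}$.

\medskip
{\em Bounding one component.} If $x_j=0$, then $g_k=1$ wherever $x_k>0$, and $\OPT(g)=W(g)$. Otherwise rescale so that $x_j=1$. Call an index $k\ge j$ {\em high} if $k\in H$ and {\em low} otherwise. A high index contributes $x_k$ to $W(g)$, and a low one contributes $x_k-1\ge0$.

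On low indices $g_k=1-1/x_k$ is nondecreasing. So one optimal permutation $\pi$ fixes the indices below $j$, places the low indices next in their original order, and places the high indices last. In particular $\pi(k)\le k$ for low $k$. Since $\pi$ permutes the indices $k\ge j$,
\begin{equation}\label{eq:loss}
\OPT(g)-W(g)=\sum_{k\ge j}(1-g_k)(x_k-x_{\pi(k)})=\sum_{k\text{ low}}\Big(1-\frac{x_{\pi(k)}}{x_k}\Big)\enspace.
\end{equation}
Draw an arc $k\to\pi(k)$ for each low $k$ with $\pi(k)<k$. The arcs form vertex-disjoint paths $k_r\to\dots\to k_1\to k_0$. The last vertex $k_0$ of a path is not fixed by $\pi$ and has no outgoing arc, so it is high.

Apply Lemma~\ref{lem:chain} with $z_\ell=x_{k_\ell}/x_{k_0}$. As $x_{k_0}\ge1$, the path contributes to~\eqref{eq:loss} at most
\[
\lambda\Big(1+\sum_{\ell=1}^r(z_\ell-1)\Big)\le\lambda\Big(x_{k_0}+\sum_{\ell=1}^r(x_{k_\ell}-1)\Big)\enspace.
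\]
The right side is $\lambda$ times the contribution of the path's vertices to $W(g)$. Summing over the paths gives $\OPT(g)-W(g)\le\lambda W(g)$.
\end{proof}

\begin{remark}\label{rem:pairwise}
Eliminating the prices from a single pair in~\eqref{eq:support} leaves $w_kx_k\ge w_j(x_k-x_j)$, the weak feasibility condition of~\cite{plt10,caragiannis15}. This condition is not enough. It holds for $x=(4,7,8,14)$ and $w=(2,8,1,4)$, where $\OPT/W=162/128>1.265$. The way payments accumulate in~\eqref{eq:accumulate} is needed to reach $\rho$.
\end{remark}

\subsection{The Auction}

We begin with prices that move in increments, as they do in practice.

\begin{definition}
For $\delta>0$, the auction $D_\delta$ runs as follows.
\begin{enumerate}
\item For each bidder, list her affordable deals $(\alpha_j,p)$ with $p\in\{0,\delta,2\delta,\dots\}$ from best to worst. Break ties toward more clicks, and then toward the lower price.
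\item While some bidder holds no slot and has not exhausted her list, she offers her next deal to its slot. The slot keeps the highest price offered so far, with ties going to the lower bidder index, and rejects all other offers.
\item Each bidder receives the deal she holds at the end, or $(0,0)$ if she holds none.
\end{enumerate}
\end{definition}

We use the one-to-one case of a theorem of Hatfield and Milgrom~\cite{hm05}. Suppose there are finitely many contracts, each between one bidder and one slot, and that every bidder and slot signs at most one contract and ranks its contracts and the option of signing none strictly. Then bidder-proposing deferred acceptance makes it a dominant strategy for each bidder to submit her true ranking.

\begin{proposition}\label{prop:delta}
The auction $D_\delta$ is DSIC, and its welfare is at least $\OPT/\rho-m\delta\sum_j\alpha_j$.
\end{proposition}
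\begin{proof}
The auction is bidder-proposing deferred acceptance, and only finitely many contracts matter when two reports are compared. A truthful bidder's list refines her preference, and by (T1) and (T2) it ends in the right place relative to $(0,0)$. So $D_\delta$ is DSIC.

Let $\hat p_j$ be the final price of slot $j$, with $\hat p_j=0$ if the slot is empty. We claim that
\begin{equation}\label{eq:noenvy}
(w_i-\hat p_j-\delta)\alpha_j\le(w_i-p_i)x_i\qquad\text{whenever }\alpha_j>x_i\enspace.
\end{equation}
If not, the deal $(\alpha_j,\hat p_j+\delta)$ is affordable for $i$. By (T2) and the tie-breaking rule she offered it before reaching her final outcome. This is impossible, because the price held by a slot never falls.

Give each losing bidder a position with zero clicks, and give each empty slot a dummy bidder with zero cap and payment. Number the positions from the bottom and put $P_k=p_kx_k$. Then~\eqref{eq:noenvy} gives $P_k+\delta x_k\ge P_j+w_j(x_k-x_j)$ for all $j<k$; this is trivial if $j$ is a dummy or $x_k=0$. Let
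\[
c_k=\delta\cdot\#\{\ell\le k:x_\ell>0\}\le m\delta,\qquad w'_k=w_k+c_k,\qquad P'_k=P_k+c_kx_k\enspace.
\]
We have $0\le P'_k\le w'_kx_k$ and, for $j<k$,
\[
P'_k-P'_j-w'_j(x_k-x_j)\ge(c_k-c_j-\delta)x_k\ge0\enspace.
\]
Since $w'\ge w$, Lemma~\ref{lem:welfare} yields $\OPT\le\rho\sum_kw'_kx_k\le\rho\,(W+m\delta\sum_j\alpha_j)$.
\end{proof}

We now let the increment vanish. This step uses compactness and is not constructive.

\begin{proof}[Proof of Theorem~\ref{thm:slots}(a)]
For a profile $\theta$ of types, let $K_\theta$ be the set of slot assignments together with prices $0\le p_i\le w_i$, where losers have price zero. It is a compact metric space. An auction is a point of $\prod_\theta K_\theta$, which is compact by Tychonoff's theorem. Let $D$ be a cluster point of $D_1,D_{1/2},D_{1/3},\dots$. For any two profiles there is then a subsequence along which, at both profiles, the assignments equal those of $D$ and the prices converge to those of $D$. Proposition~\ref{prop:delta} shows that $D$ has ratio $\rho$.

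\medskip
{\em Truthfulness.} Fix the others' reports and a type with cap $w$. Suppose a misreport gives her $(x',p')$ under $D$. If $p'>w$, she does not gain, by (T1). If $p'<w$ or $x'=0$, take a subsequence for the truthful and the untruthful profile. The untruthful deals along it are eventually affordable, and she weakly prefers the truthful ones. By (T3) she does so in the limit.

A profitable misreport must therefore give some slot $j$ at price exactly $w$. In that case no report gives slot $j$ at a lower price, since by (T2) such a report would also be profitable. So $w$ is the least price at which slot $j$ can be obtained. This leaves at most $m$ exceptional caps.

\medskip
{\em Agreement with GSP.} Run $D_\delta$ on value maximizers. A bidder $k$ who ends below slot $j$, possibly with no slot, was rejected there at a price above $w_k-\delta$. So slot $j$ is filled and $\hat p_j>w_k-\delta$. Conversely, if $\hat p_j>0$, the winner of slot $j$ was once rejected there at price $\hat p_j-\delta$ in favor of another bidder $k$. That bidder has $w_k\ge\hat p_j-\delta$, and she ends below slot $j$ because she only moves down her list.

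Under $D$, then, no bidder is below an empty slot, and each winner pays the largest cap below her, or zero if there is none. Winners can afford their prices, so they are sorted by cap. This is GSP.

\medskip
{\em Agreement with VCG.} For profit maximizers the proof of~\eqref{eq:noenvy} applies to every slot, higher or lower. Under $D$ we thus have $w_i\alpha_j\le(w_i-p_i)x_i+\hat p_j\alpha_j$ for all $i,j$, and empty slots have price zero. Summing over any assignment shows that $D$ maximizes welfare. A profit maximizer never gains from a deal priced at her cap, so $D$ is DSIC on these types. A bidder with cap zero pays nothing. Myerson's payment identity~\cite{myerson81} now forces the VCG payments.
\end{proof}

\subsection{No Extension Does Better}

\begin{proof}[Proof of Theorem~\ref{thm:slots}(b)]
Take the maximizer $(a,b)\approx(1.171,2.126)$ of Lemma~\ref{lem:constant}, and let the click rates be $b>a>1$. Two value maximizers have caps $1-1/b$ and $1-1/a$. The third bidder is a profit maximizer with cap $w\in(1-1/b,1)$.

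By posing as a value maximizer with a small cap, she gets the bottom slot for free and earns $w$. By Lemma~\ref{lem:menu}, a slot with $x\in\{a,b\}$ clicks costs her at least $1-1/x$ per click. It therefore earns her at most $1-(1-w)x<w$. For almost every $w$, a truthful extension must give her the bottom slot. Then
\[
W\le w+(a-1)+(b-1),\qquad \OPT=wb+\Big(1-\frac1b\Big)a+\Big(1-\frac1a\Big)\enspace.
\]
As $w\to1$, the resulting lower bound on $\OPT/W$ tends to $1+R(a,b)=\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mpr}]
MPR gives the slots to the $m$ bidders with the largest caps, at nonnegative prices. It suffices to check~\eqref{eq:support} for these winners, numbered from the bottom. No winner pays more than her cap~\cite[Theorem 2]{lv23}. If $j$ is a profit maximizer and $k>j$, then $P_k-P_j\ge w_j(x_k-x_j)$~\cite[Lemma 4]{lv23}. Value maximizers are placed in order of their caps, and a slot's price is at least the cap of the nearest value maximizer below it~\cite[Lemma 2 and Eq.~(1)]{lv23}. So if $j$ is a value maximizer and $k>j$, then $p_k\ge w_j\ge p_j$, which gives the same inequality. By Lemma~\ref{lem:welfare}, MPR has ratio $\rho$.

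The model of~\cite{lv23} has more bidders than slots. For the lower bound, add to the instance above a value maximizer with a positive cap $\varepsilon<\min\{1-1/a,\,(1-w)(a-1)\}$. The bottom slot now earns $w-\varepsilon$, which is still strictly best, and the two welfare expressions are unchanged. The bound applies to MPR because MPR is a truthful extension of GSP~\cite[Corollary 1 and Theorem 3]{lv23}.
\end{proof}

\section{GSP Beyond Slots}

For value maximizers, GSP is truthful and optimal in every general domain~\cite{wcn17}. One might hope that it always extends at a constant cost. We show that it does not, and then that a randomly weighted GSP does.

\subsection{Exact Extensions Can Lose Almost Everything}

\begin{theorem}\label{thm:impossible}
For every $N\ge2$ there is a general domain with four bidders and five configurations with the following property. Every truthful extension of GSP whose allocation is measurable in the caps has $W\le\OPT/(N+1)$ at some profile of one profit maximizer and three value maximizers.
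\end{theorem}

In the construction the profit maximizer takes a small allocation. The auction cannot use what she leaves behind, because any other bidder who raised her cap slightly would push the profit maximizer into taking everything.

\begin{proof}
The bidders are $0,1,2,3$. The configurations are
\[
A=(N+1,\,0,\,0,\,0),\qquad B=\Big(1,\,\frac N3,\,\frac N3,\,\frac N3\Big),
\]
and $C_1,C_2,C_3$, where $C_k$ gives $N$ clicks to bidder $k$ alone. Bidders $1,2,3$ are value maximizers. One of them, $k$, has cap $1+\eta/N$ with $\eta\in\{0\}\cup[1,5/4]$. The other two have cap $1$.

If bidder $0$ has cap $z$, the welfares of $A$, $B$ and $C_k$ are $(N+1)z$, $z+N+\eta/3$ and $N+\eta$. As a value maximizer she can thus obtain the GSP deals
\[
\Big(1,\ \frac{2\eta}3\Big)\qquad\text{and}\qquad\Big(N+1,\ 1+\frac\eta{3N}\Big)\enspace.
\]
Let her be a profit maximizer with cap $w=1+\varphi/N$, where $\varphi\in(5/6,1)$. These deals earn her
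\[
u_{\rm small}=1+\frac\varphi N-\frac{2\eta}3>0,\qquad u_{\rm large}=\Big(\varphi-\frac\eta3\Big)\Big(1+\frac1N\Big)>0\enspace.
\]
By Lemma~\ref{lem:menu}, every obtainable deal with at most one click earns at most $u_{\rm small}$, and every obtainable deal with more than one click earns at most $u_{\rm large}$. The difference
\[
u_{\rm large}-u_{\rm small}=\varphi-1+\frac\eta3\Big(1-\frac1N\Big)
\]
is negative for $\eta=0$ and positive for $\eta\ge1$.

Truthfulness now has two consequences. At $\eta=0$, we have $x_0\le1$ for almost every $\varphi$. For each $k$ and each $\eta\in[1,5/4]$, we have $x_0>1$ for almost every $\varphi$; only configuration $A$ permits this, so $x_k=0$. By Fubini's theorem we can fix a $\varphi$ such that $x_0\le1$ at $\eta=0$ and, for each $k$, $x_k=0$ for almost every $\eta\in[1,5/4]$.

Consider the profile with $\eta=0$, which is the same for every $k$. Suppose a bidder $k\ge1$ gets clicks there. Her price is at most $1$. For almost every $\eta\in[1,5/4]$, the value maximizer with cap $1+\eta/N$ would then gain by reporting cap $1$, contradicting truthfulness. Hence $W\le w$ at this profile, while $\OPT\ge(N+1)w$.
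\end{proof}

\subsection{Random Weights Restore a Constant Ratio}

Let $f$ map each vector $s\ge0$ of scores to the click vector of a configuration that maximizes $\sum_is_ix_i(o)$, with ties broken in a fixed order. Each $f_i$ is nondecreasing in $s_i$.

\begin{definition}
For $d\in(0,1)$, {\em randomly weighted GSP} runs as follows.
\begin{enumerate}
\item Draw independent weights $\xi_i=1-u_i$, where $u_i$ has density $2u/d^2$ on $[0,d]$. Set $s_i=\xi_iw_i$.
\item For each bidder $i$, let $y_i(z)=f_i(z,s_{-i})$ and $\tau_i(x)=\inf\{z\ge0:y_i(z)\ge x\}$. Her {\em levels} are $0$ and the values of $y_i$. Her {\em menu} has the deal $(x,\tau_i(x)/\xi_i)$ for each level $x$.
\item Give her the menu deal she likes best among those with $x\le f_i(s)$, breaking ties toward more clicks.
\end{enumerate}
\end{definition}

A value maximizer always takes $f_i(s)$ clicks, so for her this is GSP with bidder weights. Other bidders may step down, and free disposal keeps the outcome feasible. Each bidder needs only to name a cap and pick from a finite menu.

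\begin{theorem}\label{thm:general}
In every general domain, randomly weighted GSP is truthful for super-quasilinear bidders under every draw of the weights. At every profile,
\[
\E[W]\ \ge\ \frac{1-2d/3}{C_d}\,\OPT,\qquad\text{where}\quad C_d=\max\Big\{4,\ \frac4d-3+\frac{2d}3\Big\}\enspace.
\]
If all bidders are value maximizers, then $W\ge(1-d)\OPT$ under every draw.
\end{theorem}

Two choices of $d$ are worth recording. For the second, note that $C_d\le4/d$.

\begin{corollary}
With $d=5/8$, expected welfare is at least $\frac7{48}\OPT$. With $d=\varepsilon\in(0,1)$, welfare is at least $(1-\varepsilon)\OPT$ when all bidders are value maximizers, and expected welfare is at least $\frac\varepsilon{12}\OPT$ at every profile.
\end{corollary}

The danger is that a bidder steps far down because her intended deal leaves her almost no surplus. The next lemma shows that her own random weight limits this loss on average, whatever her menu looks like.

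\begin{lemma}\label{lem:stepdown}
Fix a bidder $i$ with $w_i>0$ and the scores of all other bidders. Then the clicks $x_i$ she receives satisfy $\E[\xi_if_i(s)]\le C_d\,\E[x_i]$, where the expectations are over $\xi_i$.
\end{lemma}
\begin{proof}
Drop the index $i$. For $\sigma\in[0,1]$ define
\[
U(\sigma)=\max_{\text{levels }x}\Big(\sigma-\frac{\tau(x)}w\Big)x\enspace.
\]
This function is convex, piecewise linear and nonnegative, and $U(0)=0$. We compare both sides of the lemma with it.

\medskip
{\em What she takes.} For all but finitely many values of $\xi$, a unique level $q$ attains $U(\xi)$, and $U'(\xi)=q$. If $q>0$, then $\tau(q)<\xi w$, so $q\le y(\xi w)$ and level $q$ is available to her. The menu deal at level $x$ has surplus
\[
\Big(w-\frac{\tau(x)}\xi\Big)x=\frac w\xi\Big(\xi-\frac{\tau(x)}w\Big)x\enspace,
\]
which is largest at $q$. By (T2) she likes level $q$ at least as well as every lower level. So she receives at least $q$ clicks, and
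\begin{equation}\label{eq:takes}
\E[x_i]\ge\E[U'(\xi)]\enspace.
\end{equation}

{\em What she is offered.} At $\xi=1-u$, the level $x=y(\xi w)$ has $\tau(x)/w\le1-u$. Hence $U(1-u/2)\ge(u/2)\,y(\xi w)$. Integrating against the density $2u/d^2$ gives
\begin{equation}\label{eq:offered}
\E[\xi\,y(\xi w)]\le\frac4{d^2}\int_0^d(1-u)\,U(1-u/2)\,du\enspace.
\end{equation}

{\em The comparison.} The right sides of~\eqref{eq:takes} and~\eqref{eq:offered} are linear in $U$. Moreover, $U$ is a nonnegative combination of functions $\sigma\mapsto\max\{0,\sigma-1+h\}$ with $0<h\le1$. It is enough to compare the right sides for one such function. They are
\[
\Pr[u<h]=\min\Big\{1,\frac{h^2}{d^2}\Big\}\qquad\text{and}\qquad I(h)=\frac4{d^2}\int_0^d(1-u)\max\{0,h-u/2\}\,du\enspace.
\]
If $h\le d$, then $I(h)\le\frac4{d^2}\int_0^{2h}(h-u/2)\,du=4h^2/d^2$. If $h>d$, then $I(h)\le I(1)=4/d-3+2d/3$. In both cases $I(h)\le C_d\Pr[u<h]$.
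\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
{\em Truthfulness.} Fix the weights. Bidder $i$'s menu does not depend on her report, and every report gives her a deal from it. A level $x\le f_i(s)$ has $\tau_i(x)\le\xi_iw_i$, so it is affordable. A level $x>f_i(s)$ has $\tau_i(x)\ge\xi_iw_i$ by monotonicity, so it is unaffordable unless its price is exactly $w_i$. Outside finitely many caps, a truthful bidder therefore gets her favorite deal on the whole menu.

\medskip
{\em Welfare.} Let $x^*$ be an optimal configuration's click vector for the caps $w$. By Lemma~\ref{lem:stepdown} and the definition of $f$,
\[
C_d\,\E[W]\ \ge\ \E\Big[\sum_is_if_i(s)\Big]\ \ge\ \E\Big[\sum_i\xi_iw_ix^*_i\Big]=\Big(1-\frac{2d}3\Big)\OPT\enspace.
\]
If all bidders are value maximizers, then $W=\sum_iw_if_i(s)\ge\sum_is_if_i(s)\ge\sum_is_ix_i^*\ge(1-d)\OPT$.
\end{proof}

\begin{remark}
Exact optimization is not needed. If $f$ is any measurable rule for choosing a configuration that is monotone and approximates $\max_o\sum_is_ix_i(o)$ within a factor $\kappa$, the same proof gives truthfulness and divides both welfare bounds by $\kappa$.
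\end{remark}

\section{Conclusion}

A platform that sells slots need not decide whether its advertisers maximize profit, value, or something in between. It can keep GSP's outcomes for value maximizers, be truthful for every super-quasilinear type, and retain a $1/\rho\approx79.4\%$ share of optimal welfare. No larger share can be guaranteed on those terms. On more general pages with free disposal, keeping GSP's outcomes exactly can cost almost all the welfare, while keeping them up to random weights costs a constant factor.

Two questions remain. Our lower bound for slots concerns extensions of GSP, and we do not know the best ratio for truthful auctions that may also sacrifice welfare on value maximizers. In general domains we do not claim that $48/7$ is optimal, and we do not know whether a deterministic auction can achieve any constant.

\end{document}
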